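# NONSMOOTH ANALYSIS: A SHORT PROOF OF THE SURJECTION THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ioffe's surjection theorem estimates the radius of a ball covered by the image of a closed set under a mapping between Banach spaces. We derive its primal estimates (for continuous or Lipschitz mappings) and its dual estimates (for Lipschitz mappings) from the variational principle, one inequality for the norm and one decoupling lemma, all proved here. The estimates involving $M$-subdifferentials assume, as originally, an equivalent Gâteaux differentiable norm in the domain. Those involving Banach constants need only an equivalent Fréchet differentiable norm in the range. Two of the original primal estimates are false as printed. We give counterexamples and prove them in corrected form.

**Introduction.** A smooth mapping with a surjective derivative covers a ball. Ioffe [6] extended this fact to nonsmooth mappings restricted to closed sets, and deduced regularity, inverse mapping and implicit function theorems. The extension, which we take to be the main theorem of [6], consists of eight estimates: one in Theorem 11.5, three in Theorem 11.7 and four in Theorem 11.9.

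All eight start from an approximate minimizer of the residual $\|F(x)-y\|$, and the work lies in differentiating the residual there. For the dual estimates, [6] uses a mean value theorem, the sum rule for generalized gradients, a second sum rule for $M$-subdifferentials and a comparison of the two subdifferentials. It also approximates the norms of both spaces by better ones. In the domain this presupposes that the given norm is a limit of Gâteaux differentiable norms.

Later work isolated the first step as a metric criterion [7], [8, Theorem 3.1], which gives short proofs of primal estimates [2]. The dual criteria known to us still reach the linear structure through a subdifferential calculus [7], [8], [11], or assume a chain rule [9].

The proof below needs no prior calculus, no mean value theorem and no approximation by smooth norms. It rests on two observations. First, the increments of the residual between any two points near the minimizer obey a single inequality, (3) below, which yields the six estimates involving slopes. Second, smoothness is needed only in an auxiliary penalty, which can be kept separate from the norms measuring the rate of covering. One lemma about this penalty then serves both spaces: applied to $x\mapsto(x,x)$ it splits a sum, and applied to $F$ it replaces the residual by a scalar function $\langle y^*,F\rangle$. From outside we use the Hahn–Banach and Banach–Alaoglu theorems. One standard fact about dual norms is quoted, only to compare hypotheses.

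The individual devices are known. Lemma 2.2 is Ekeland's principle [5] with a standard proof. The residual and the slices of the dual ball come from [6], and exact penalization is Clarke's [3]. Quadratic decoupling appears in [6, 8.11], where the result is credited to Kruger and Mordukhovich, and is the usual route to fuzzy sum rules [1]; see [10, §7] for such rules with a slope bound. Our contribution is the reduction of the whole theorem to these few steps. The saving is mainly in the dual estimates. For the first primal estimate taken alone, our argument is essentially Ioffe's and we claim no gain.

Chapter 1 contains the definitions and three lemmas. The theorem is proved in §3 and applied in §4. The examples in §5 show why two printed estimates must be corrected.

**Notation.**

$X,Y,Z$ are real Banach spaces, and $B_X$ is the closed unit ball of $X$;

$U(x,r)$ and $B(x,r)$ are the open and closed balls about $x$;

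$S\subset X$ is closed, and $\rho(x)$ is the distance from $x$ to $S$;

$z\in S$ and $t>0$ are fixed, and $U=U(z,t)$;

$F:U\to Y$ is continuous, and $y^*F$ is the function $\langle y^*,F(\cdot)\rangle$;

$\omega(t)=\sup\{r\ge0\mid B(F(z),r)\subset F(S\cap U)\}$;

closures in dual spaces are weak\* closures.

## 1. SLOPES AND STATIONARY POINTS

**1. Definitions.**

1.1. DEFINITION. For a real function $g$, Lipschitz near $x$, and small $\varepsilon>0$, put

$$d^-g(x;h)=\liminf_{\tau\downarrow0}\tau^{-1}(g(x+\tau h)-g(x)),$$

$$d^0_\varepsilon g(x;h)=\sup\{\tau^{-1}(g(u+\tau h)-g(u))\mid \tau>0;\ u,u+\tau h\in U(x,\varepsilon)\},$$

and $d^0g=\lim_{\varepsilon\downarrow0}d^0_\varepsilon g$. Let $\partial_cg(x)$ and $\partial^-_\varepsilon g(x)$ be the sets of functionals majorized by $d^0g(x;\cdot)$ and by $d^-g(x;\cdot)+\varepsilon\|\cdot\|$, respectively. The *$M$-subdifferential* is

$$\partial_mg(x)=\bigcap_{\varepsilon>0}\overline{\bigcup_{u\in U(x,\varepsilon)}\partial_\varepsilon^-g(u)}.$$

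For $x\in S$ and $\delta\ge0$ put

$$T_\delta(x)=\{h\mid d^-\rho(x;h)\le\delta\|h\|\},\qquad N_i(x)=\bigcup_{\lambda>0}\lambda\,\partial_i\rho(x)\quad(i=c,m).$$

Thus $T_0(x)$ is the contingent cone. Throughout, $(\partial,N)$ *denotes either $(\partial_c,N_c)$ or, if $X$ has an equivalent Gâteaux differentiable norm, $(\partial_m,N_m)$.* In both cases $\partial(\lambda g)=\lambda\,\partial g$ for $\lambda>0$.

The function $d_\varepsilon^0g(x;\cdot)$ is sublinear. Indeed, a segment from $u$ to $u+\tau(h+e)$ in the open ball can be replaced, for large $k$, by a staircase in the ball with alternating steps $\tau h/k$ and $\tau e/k$. Adding the increments gives subadditivity. The limit $d^0g(x;\cdot)$ is therefore sublinear too. By the Hahn–Banach theorem, each is the support function of the set of functionals it majorizes.

1.2. DEFINITION. Let $\mathfrak D$ consist of the decreasing sequences $\{D_n\}$ of nonempty convex weak\* closed subsets of $B_{Y^*}$ with $\inf\{\|y^*\|\mid y^*\in D_n\}\to1$. The *slope* of a function $s(y^*,h)$ on a cone $K\subset X$ is

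$$\operatorname{sl}(s,K)=-\sup_{\{D_n\}\in\mathfrak D}\ \inf_{h\in K\cap B_X}\ \lim_n\ \sup_{y^*\in D_n}s(y^*,h).$$

We write $\operatorname{Sl}(s,K)$ for the upper limit, as $\theta\downarrow1$, of the slopes computed with norms $|\cdot|$ on $Y$ satisfying $\theta^{-1}\|\cdot\|\le|\cdot|\le\theta\|\cdot\|$.

For a set-valued mapping $\mathcal B$ from $Y^*$ into $X^*$ and a cone $P\subset X^*$, the *dual slope* and the *Banach constant* are

$$\operatorname{sl}^*(\mathcal B,P)=\inf\Big\{\|x^*+u^*\|\ \Big|\ u^*\in P,\ x^*\in\bigcap_n\overline{\operatorname{conv}}\bigcup_{y^*\in D_n}\mathcal B(y^*),\ \{D_n\}\in\mathfrak D\Big\},$$

$$C^*(\mathcal B,P)=\inf\{\|x^*+u^*\|\mid u^*\in P,\ x^*\in\mathcal B(y^*),\ \|y^*\|=1\}.$$

1.3. DEFINITION. For $x\in U$ and small $\varepsilon>0$ put

$$F_\varepsilon^+(x)(y^*,h)=\sup\{\tau^{-1}\langle y^*,F(x+\tau h)-F(x)\rangle\mid\tau>0,\ \tau\|h\|<\varepsilon\},$$

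$$\widetilde F_\varepsilon^+(x)(y^*,h)=\sup_{\|e-h\|<\varepsilon}F_\varepsilon^+(x)(y^*,e).$$

If $F$ is Lipschitz, put $F_\varepsilon^0(x)(y^*,h)=d_\varepsilon^0(y^*F)(x;h)$, and let $\mathcal B_\varepsilon(x)(y^*)$ be the set of functionals majorized by $F^0_\varepsilon(x)(y^*,\cdot)$. Thus $\mathcal B_\varepsilon(x)$ is the adjoint fan $(D_\varepsilon^0F(x))^*$ of [6].

A function $s$ is a *majorant of $F$ at $x$* if, for every $h$ and all sufficiently small $\tau>0$,

$$\langle y^*,F(x+\tau h)-F(x)\rangle\le\tau s(y^*,h)\quad\text{for all }y^*\in B_{Y^*}.$$

1.4. REMARK. Where the definitions and proofs of [6] differ, we follow the proofs. This concerns the class $\mathfrak D$, the union in $\operatorname{sl}^*$, the weak\* closure in $\partial_m$ and the derivative in $T_\delta$ (see 5.3). As in those proofs, equivalent norms on $Y^*$ are understood to be dual norms.

**2. Stationary points.**

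2.1. DEFINITION. Let $c>0$. A point $w$ of a metric space $M$ is *$c$-stationary* for $f$ on $M$ if $f+c\,d(\cdot,w)$ has a local minimum at $w$.

2.2. LEMMA. *Let $f$ be continuous and bounded below on a complete metric space. For every $x_0$ and $c>0$ there is a $c$-stationary point $w$ with $c\,d(w,x_0)\le f(x_0)-f(w)$.*

PROOF. The sets $A(x)=\{u\mid f(u)+c\,d(u,x)\le f(x)\}$ are closed and bounded, $x\in A(x)$, and $u\in A(x)$ implies $A(u)\subset A(x)$. Choose $x_{n+1}\in A(x_n)$ with

$$2d(x_{n+1},x_n)\ge\sup\{d(u,x_n)\mid u\in A(x_n)\}.$$

Since $c\sum d(x_{n+1},x_n)\le f(x_0)-\inf f$, the sequence converges to some $w\in\bigcap A(x_n)$. If $u\in A(w)$, then $d(u,x_n)\le2d(x_{n+1},x_n)\to0$. Hence $A(w)=\{w\}$, and $w$ is $c$-stationary. ∎

2.3. LEMMA (DECOUPLING). *Let $q$ be continuous and Gâteaux differentiable on $Z$, with $q(0)=0$ and $q\ge\|\cdot\|^2$. Let $M\subset X$ be closed, let $G$ be a continuous mapping into $Z$ defined near $w\in M$, and let $\varphi$ be Lipschitz near $G(w)$. Suppose $w$ is $c$-stationary for $\varphi\circ G$ on $M$. Then for every $\varepsilon>0$ there are $a\in M\cap U(w,\varepsilon)$, $v\in U(G(w),\varepsilon)$ and $k>0$ such that*

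(i) $kq'(G(a)-v)\in\partial_\varepsilon^-\varphi(v)$;

(ii) *$a$ is $(c+\varepsilon)$-stationary for $kq(G(\cdot)-v)$ on $M$.*

PROOF. Take closed balls $B_1$ about $w$ and $B_2$ about $G(w)$, of radii less than $\varepsilon$, such that $\varphi$ is $L$-Lipschitz on $B_2$, $G(B_1)\subset B_2$, and the stationarity inequality holds on $M\cap B_1$. On $(M\cap B_1)\times B_2$, with the sum metric, consider

$$\Phi(x,v)=\varphi(v)+kq(G(x)-v)+c\|x-w\|.$$

Since $k\tau^2-L\tau\ge-L^2/(4k)$,

$$\Phi(x,v)\ge\varphi(G(x))+c\|x-w\|-\frac{L^2}{4k}\ge\Phi(w,G(w))-\frac{L^2}{4k}.$$

By 2.2, $\Phi$ has an $\varepsilon$-stationary point $(a,v)$ within $L^2/(4k\varepsilon)$ of $(w,G(w))$. For large $k$, the points $a$ and $v$ are interior to their balls. Varying the second variable gives

$$d^-\varphi(v;h)-k\langle q'(G(a)-v),h\rangle+\varepsilon\|h\|\ge0\quad\text{for all }h,$$

which is (i). Varying the first gives (ii), because $c\|\cdot-w\|$ is $c$-Lipschitz. ∎

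2.4. LEMMA. *Let $g$ be $L$-Lipschitz near a point $w\in S$ which is $c$-stationary for $g$ on $S$. Then*

(i) *$w$ is $c$-stationary for $g+(L+c)\rho$ on $X$;*

(ii) *$\|x^*+u^*\|\le c$ for some $x^*\in\partial g(w)$ and $u^*\in N(w)$.*

PROOF. Put $\lambda=L+c$. If $x$ is near $w$, so are the almost nearest points $u\in S$ to $x$. For these,

$$g(x)+c\|x-w\|+\lambda\|x-u\|\ge g(u)+c\|u-w\|\ge g(w).$$

This proves (i).

For $\partial=\partial_c$, (i) shows that the sublinear function

$$d^0g(w;h_1)+\lambda d^0\rho(w;h_2)+c\|h_3\|$$

is nonnegative on the diagonal of $X^3$. By the Hahn–Banach theorem it majorizes a functional $(x^*,u^*,e^*)$ vanishing on the diagonal. Then $x^*\in\partial_cg(w)$, $u^*\in\lambda\partial_c\rho(w)$ and $\|x^*+u^*\|=\|e^*\|\le c$.

For $\partial=\partial_m$, take an equivalent Gâteaux differentiable norm $|\cdot|\ge\|\cdot\|$. Apply 2.3 with $M=X$, $Z=X\times X$ (maximum norm), and

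$$G(x)=(x,x),\qquad\varphi(v_1,v_2)=g(v_1)+\lambda\rho(v_2),\qquad q(v_1,v_2)=|v_1|^2+|v_2|^2.$$

Write $kq'(G(a)-v)=(x_\varepsilon^*,u_\varepsilon^*)$. By 2.3(i), $x_\varepsilon^*\in\partial_\varepsilon^-g(v_1)$ and $u_\varepsilon^*\in\partial_\varepsilon^-(\lambda\rho)(v_2)$, so both norms are at most $\lambda+\varepsilon$. The sum $x_\varepsilon^*+u_\varepsilon^*$ is the Gâteaux derivative at $a$ of the function in 2.3(ii), so its norm is at most $c+\varepsilon$. Any weak\* cluster point $(x^*,u^*)$ as $\varepsilon\downarrow0$ satisfies (ii). ∎

## 2. SURJECTION

**3. The surjection theorem.** We first record what happens when a point is not covered.

3.1. LEMMA. *Let $y\notin F(S\cap U)$ and $\|y-F(z)\|<ct$. Put $f(x)=\|F(x)-y\|$. There are $w\in S\cap U$ and $\{D_n\}\in\mathfrak D$ such that*

$$f(w)>0,\tag{1}$$

$$f(x)-f(w)\ge-c\|x-w\|\quad\text{for }x\in S\text{ near }w,\tag{2}$$

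*and, for each $n$ and all $x,x'$ in a neighbourhood $V_n$ of $w$,*

$$f(x')-f(x)\le\sup_{y^*\in D_n}\langle y^*,F(x')-F(x)\rangle.\tag{3}$$

PROOF. Choose $t'<t$ with $f(z)<ct'$, and apply 2.2 on $S\cap B(z,t')$ starting from $z$. The resulting point has $\|w-z\|<t'$, which gives (2). Also (1) holds, since $y$ is not attained. Put

$$D_n=\{y^*\in B_{Y^*}\mid\langle y^*,F(w)-y\rangle\ge(1-1/n)f(w)\}.$$

By (1), $\{D_n\}\in\mathfrak D$. Given $x'$, choose $y^*\in B_{Y^*}$ with $\langle y^*,F(x')-y\rangle=f(x')$. Then

$$\langle y^*,F(w)-y\rangle\ge f(w)-2\|F(x')-F(w)\|,$$

so $y^*\in D_n$ when $x'$ is near $w$. Subtracting $f(x)\ge\langle y^*,F(x)-y\rangle$ from the equality defining $y^*$ gives (3). ∎

3.2. THEOREM. *Define $b$ on $S\cap U$ in one of the following ways. In* (B)–(D) *assume that $F$ is $L$-Lipschitz on $U$.*

(A) $b(x)=\lim_{\varepsilon\downarrow0}\operatorname{sl}(\widetilde F_\varepsilon^+(x),T_0(x))$. *If $S=X$, the tilde may be omitted.*

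(B) $b(x)=\sup\dfrac{\operatorname{sl}(s,T_\delta(x))-L\delta}{1+\delta}$, *over all $\delta\ge0$ and all majorants $s$ of $F$ at $x$.*

(C) $b(x)=\lim_{\varepsilon\downarrow0}\operatorname{sl}^*(\mathcal B_\varepsilon(x),N(x))$.

(D) $b(x)=C^*(y^*\mapsto\partial(y^*F)(x),\,N(x))$, *provided $Y$ has an equivalent Fréchet differentiable norm.*

*Then $\omega(t)/t\ge\inf_{S\cap U}b$.*

PROOF. Suppose $y\notin F(S\cap U)$ and $\|y-F(z)\|<ct$. It suffices to show that $\inf b\le c$. Take $f$, $w$ and $D_n$ from 3.1.

(A) Let $h\in T_0(w)\cap B_X$. Choose $\tau_j\downarrow0$ and $h_j\to h$ with $w+\tau_jh_j\in S$. By (2) and (3), for fixed $n,\varepsilon$ and large $j$,

$$-c\|h_j\|\le\tau_j^{-1}(f(w+\tau_jh_j)-f(w))\le\sup_{y^*\in D_n}\widetilde F_\varepsilon^+(w)(y^*,h).$$

Hence $b(w)\le c$. If $S=X$, take $h_j=h$, and the tilde is unnecessary.

(B) Let $s$ be a majorant at $w$ and let $h\in T_\delta(w)\cap B_X$. By 2.4(i) and (3), for small $\tau>0$,

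$$-c\le\sup_{y^*\in D_n}s(y^*,h)+(L+c)\,\tau^{-1}\rho(w+\tau h).$$

Taking the lower limit in $\tau$ gives $\operatorname{sl}(s,T_\delta(w))\le c+(L+c)\delta$. Hence $b(w)\le c$.

(C) By 2.4(ii), $\|x^*+u^*\|\le c$ for some $x^*\in\partial f(w)$ and $u^*\in N(w)$. Fix $n$ and a small $\varepsilon$, and put

$$p(h)=\sup_{y^*\in D_n}F^0_\varepsilon(w)(y^*,h).$$

By (3), $f(x+\tau h)-f(x)\le\tau p(h)$ whenever $\tau>0$ and $x,x+\tau h\in V_n\cap U(w,\varepsilon)$. Thus $p$ majorizes $d^0f(w;\cdot)$, and also $d^-f(x;\cdot)$ for all $x$ near $w$. For either choice of $\partial$, it therefore majorizes $x^*$. But $p$ is the support function of $\bigcup_{y^*\in D_n}\mathcal B_\varepsilon(w)(y^*)$. By separation, $x^*$ lies in the weak\* closed convex hull of this set. This holds for every $n$, so $b(w)\le c$.

(D) Let $q\ge\|\cdot\|^2$ be the square of an equivalent Fréchet differentiable norm on $Y$. Apply 2.3 with $M=S$, $Z=Y$, $G=F$, $\varphi=\|\cdot-y\|$ and

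$$0<\varepsilon<\min\{1,\ f(w),\ t-\|w-z\|\}.$$

Then $a\in S\cap U$ and $v\ne y$. Put $y^*=kq'(F(a)-v)$. In the direction $h=y-v$ we have $d^-\varphi(v;h)=-\|h\|$, so 2.3(i) gives $\|y^*\|\ge1-\varepsilon$. Since $q$ is Fréchet differentiable and $F$ is Lipschitz,

$$kq(F(x)-v)-kq(F(a)-v)=\langle y^*,F(x)-F(a)\rangle+o(\|x-a\|).$$

By 2.3(ii), $a$ is therefore $(c+2\varepsilon)$-stationary for $y^*F$ on $S$. Applying 2.4(ii) and dividing by $\|y^*\|$, we get $b(a)\le(c+2\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

3.3. COROLLARY. *Let $F$ be $L$-Lipschitz on $U$. Then $\omega(t)/t$ is at least each of*

$$a_1=\inf_{x\in S\cap U}\ \sup_{\delta\ge0}\ \lim_{\varepsilon\downarrow0}\frac{\operatorname{sl}(F_\varepsilon^+(x),T_\delta(x))-L\delta}{1+\delta},$$

$$a_2=\inf_{x\in S\cap U}\ \sup_{\delta\ge0}\frac{\operatorname{sl}(s,T_\delta(x))-L\delta-r}{1+\delta},$$

$$a_3=\sup_{\delta\ge0}\frac{\operatorname{Sl}(F_t^0(z),T_\delta(z))-L(\delta+\mu)}{1+\delta+\mu}.$$

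*In $a_2$, $s(y^*,h)=\sup\langle y^*,\mathcal A(h)\rangle$ is the support function of a positively homogeneous set-valued mapping $\mathcal A$ such that, for each $x\in S\cap U$,*

$$F(x+h)-F(x)\in\mathcal A(h)+(r+o(1))\|h\|B_Y\quad\text{as }h\to0.$$

*In $a_3$, $\mu\ge0$ is any number such that $d^-\rho(x;h)\le d^-\rho(z;h)+\mu\|h\|$ for all $x\in S\cap U$ and all $h$.*

PROOF. Use (B) with the majorants $F_\varepsilon^+(x)$, then $s+r'\|h\|$ for $r'>r$, and then $F_t^0(z)$. In the second case the added term lowers the slope by at most $r'$. In the third, $T_\delta(z)\subset T_{\delta+\mu}(x)$, which gives $a_3$ with $\operatorname{sl}$ in place of $\operatorname{Sl}$. This holds for every equivalent norm on $Y$. A norm as in 1.2 changes $L$ and $\omega(t)$ by a factor of at most $\theta$, and we let $\theta\downarrow1$. ∎

3.4. REMARK. The correspondence with [6] is as follows.

Part (A) is Theorem 11.5, with the direction allowed to vary as it does in the proof of [6, 11.2]. The printed form, without the tilde, holds if $S=X$ by (A), and if $F$ is Lipschitz by $a_1$. It is false in general (5.1).

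Corollary 3.3 is Theorem 11.7. For $a_2$ one may take the number $r(t)$ of [6, 11.6]. Our $a_3$ corrects the printed one, which is false (5.2). The two agree when $\mu=0$.

Parts (C) and (D), each with its two choices of $(\partial,N)$, are the four estimates of Theorem 11.9. In (D), the original hypothesis is an equivalent locally uniformly convex dual norm on $Y^*$. A norm with such a dual is Fréchet differentiable away from the origin [4, Chapter II, §1], so (D) contains the original statement. It is strictly more general, as the space $C[0,\omega_1]$ shows [12].

**4. Applications.** The inverse mapping theorem [6, 11.14] and the open mapping theorem for fans [6, 6.7] follow quickly. The latter requires a convex cone (5.3).

4.1. COROLLARY. *Let $F$ be Lipschitz on $U$, and put*

$$\mathcal A(h)=\{v\in Y\mid\langle y^*,v\rangle\le F_t^0(z)(y^*,h)\text{ for all }y^*\}.$$

*Suppose that $\operatorname{Sl}(F_t^0(z),X)>0$ and $m=\inf\{\|v\|\mid v\in\mathcal A(h),\ \|h\|=1\}>0$. Then $F$ is a homeomorphism of $U$ onto an open set, and its inverse is $(1/m)$-Lipschitz.*

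PROOF. For some equivalent norm on $Y$, the slope of $F_t^0(z)$ is positive. This function is a majorant at every point of $U$. Applying (B), with $S=X$ and $\delta=0$, to arbitrary balls in $U$ shows that $F$ is open. Finally, $F(x')-F(x)\in\mathcal A(x'-x)$ gives $\|F(x')-F(x)\|\ge m\|x'-x\|$. ∎

A *bounded fan* is a positively homogeneous mapping $\mathcal A$ with nonempty closed convex values such that $\mathcal A(x+u)\subset\overline{\mathcal A(x)+\mathcal A(u)}$ and $\mathcal A(x)\subset R\|x\|B_Y$ for some constant $R$.

4.2. COROLLARY. *Let $\mathcal A$ be a bounded fan with support function $s$, and let $K$ be a closed convex cone. Then $\|y\|<\operatorname{Sl}(s,-K)$ implies $y\in\mathcal A(K\cap B_X)$.*

PROOF. As in 3.3, it is enough to treat $\operatorname{sl}$. Give $X\times Y$ the norm $\max\{\|x\|,\|v\|/(R+1)\}$. The set $S=\{(x,v)\mid x\in K,\ v\in\mathcal A(x)\}$ is closed, since $\mathcal A$ is Lipschitz in the Hausdorff distance.

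Suppose $\|y\|<c$ and $y\notin\mathcal A(K\cap B_X)$. Lemma 3.1, with $F(x,v)=v$, $z=0$ and $t=1$, gives a point $(w,v)$ and sets $D_n$. Let $h\in K\cap B_X$, $\tau>0$ and $0<\eta<1$. Since $v\in\overline{\mathcal A(w+\tau h)+\tau\mathcal A(-h)}$, there is $v'\in\mathcal A(w+\tau h)$ with

$$v-v'\in\tau\mathcal A(-h)+\tau\eta B_Y.$$

The point $(w+\tau h,v')$ lies in $S$, within $\tau$ of $(w,v)$. For small $\tau$, (2) and (3) give $-c\le\sup_{y^*\in-D_n}s(y^*,-h)+\eta$. Hence $\operatorname{sl}(s,-K)\le c$. Let $c\downarrow\|y\|$. ∎

**5. Examples.**

5.1. *The tilde in* (A) *cannot be dropped in general.* Let $S\subset\mathbb R^3$ be the curve $\gamma(a)=(a,a^2,a^3)$, and let

$$F(\xi_1,\xi_2,\xi_3)=\left(\frac{\xi_3-3\xi_1\xi_2+2\xi_1^3}{2}\right)^{1/3}.$$

This function is continuous, and expansion gives $F(\gamma(a)+\tau\gamma'(a))=\tau$ for all real $a,\tau$. Since $T_0(\gamma(a))=\mathbb R\gamma'(a)$,

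$$\operatorname{sl}(F_\varepsilon^+(\gamma(a)),T_0(\gamma(a)))=1/\|\gamma'(a)\|.$$

These slopes are bounded away from zero on $S\cap U$. Yet $F$ vanishes on $S$, so $\omega(t)=0$.

5.2. *The printed $a_3$ is too large.* In [6, 11.7] the fraction is $(\operatorname{Sl}-L\delta-\mu)/(1+\delta)$. Take $X=Y=\mathbb R$, $S=[-\frac12,\frac12]$, $F(x)=6x$, $z=0$ and $t=1$. Then $\operatorname{Sl}=L=6$, and the number $\mu$ defined there is at most $2$. The printed bound is thus at least $4$, while $\omega(1)=3$.

5.3. *On the conventions.* If nonconvex sets were admitted in $\mathfrak D$, the choice $D_n=\{y^*,-y^*\}$ would make the slope of every bounded fan zero.

If $T_\delta$ were defined by the infimum of difference quotients over steps shorter than $\delta$, then $S=\frac14\mathbb Z$, $F(x)=x$ and $\delta=\frac12$ would give $a_1\ge\frac13$, although $\omega(t)=0$.

Finally, the identity of the Euclidean plane has slope $1/\sqrt2$ on the union of the coordinate axes, and the image of this cone contains no ball. So $K$ must be assumed convex in 4.2.
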